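# A SHARP ASYMPTOTIC RATE AND THE MINIMAX RELAXATION FACTOR FOR HE'S PROJECTION AND CONTRACTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

He's projection and contraction (PC) method for linear programming [7] multiplies its step by a factor $\gamma\in(0,2)$. Its contraction estimate is best at $\gamma=1$, yet He suggested that the best factor may lie very close to 2. We determine the worst-case asymptotic rate for every $\gamma$, in terms of $L=\|A\|$ and the least positive singular value $\sigma$ of the optimal submatrix. The programs may have equations and inequalities and may be degenerate. We assume that no optimal solution dominates another; in standard form this means that the primal solution set is bounded. One program with three variables is worst for all $\gamma$, and the minimax factor is $2\kappa/(\kappa+1)$, where $\kappa=(1+L^2)/(1+\sigma^2)$. At this factor, He's estimate understates the asymptotic decrease per step at least $\kappa$ times. For standard form alone, with $L^2\ge1+\sigma^2$, the same factor gives the best worst-case decrease up to a ratio $1+L^{-2}$. The upper bound rests on a proof that both projections become linear after finitely many steps. An example shows that this can fail without our assumption.

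## 1. Introduction

This paper determines how far the convergence estimate of He [7] for the PC method can be improved asymptotically. In that estimate, the guaranteed decrease of the squared distance to the solution set is proportional to $\gamma(2-\gamma)/(1+\|A\|^2)$. He compares $\gamma$ with the parameter of the SOR method, suggests a value very close to 2, and computes with $\gamma=1.95$. For this value the estimate is ten times weaker than for $\gamma=1$. The factor $\gamma(2-\gamma)$ persists in later contraction estimates, such as that of Solodov and Tseng [14]. The ergodic bounds of Cai, Gu and He [3] do improve with $\gamma$, but they are sublinear and concern averages of the iterates.

We give a counterpart of Young's formula [15] for the best SOR parameter. Let $L$, $\sigma$ and $\kappa$ be as in the abstract. Among programs with equations and inequalities in which no optimal solution dominates another, the worst asymptotic factor per step for the squared distance is exactly

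$$Q(\gamma)=1-\frac{\sigma^2}{1+\sigma^2}\min\Big\{\gamma(2-\gamma),\ \frac\gamma\kappa\Big(2-\frac\gamma\kappa\Big)\Big\}.\tag{1}$$

Thus the losses caused by a large $\|A\|$ and by a small $2-\gamma$ do not multiply. The unique minimizer of $Q$ is $2\kappa/(\kappa+1)$, which is close to 2 when $\kappa$ is large. This proves a minimax version of He's suggestion.

The main difficulty is that the limit of the iterates need not be strictly complementary. Local spectral analyses such as [9] exclude this case. Lu and Yang [10] treat it for the primal-dual hybrid gradient method (PDHG), and Díaz, Izquierdo Lehmann, Lu and Yang [4] treat it for a class that includes the extragradient method. They identify the nondegenerate indices and obtain rates that depend on local error bound constants. The closest result is the recent paper [11], which proves full identification for PDHG on linear programs and bounds the local rate by a singular value.

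The PC method differs from PDHG in two respects. It projects twice per iteration, and its adaptive step may exceed the stability limit for constant steps. We prove full identification for it under the assumption above, and show that identification can fail without that assumption.

Section 2 collects the background. Section 3 constructs the worst program and compares (1) with He's estimate. Section 4 proves the matching upper bound. Section 5 treats the standard form, Section 6 gives the counterexample to identification, and Section 7 lists what remains open.

Our notation largely follows [7]. The norm $\|\cdot\|$ is Euclidean, $P_\Omega$ is the projection onto $\Omega$, and $u_I$ is the subvector of $u$ with indices in $I$. Superscripts on vectors count iterations.

## 2. Theoretical Background

Let $A$ be an $m\times n$ matrix. We minimize $c^Tx$ over $x\ge0$, where each row of $A$ gives either an equation $(Ax)_i=b_i$ or an inequality $(Ax)_i\ge b_i$. The program is in *standard form* if all rows are equations.

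Let $y$ be the vector of multipliers and $u=(x,y)$. Let $I$ consist of the indices of $x$ and those of the multipliers of the inequalities. Put

$$M=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\end{pmatrix},\qquad\Omega=\{u\mid u_I\ge0\},\qquad L=\|A\|=\|M\|.$$

The set $\Omega^*$ of optimal pairs consists of the $u\in\Omega$ for which $Mu+q$ is nonnegative on $I$, zero outside $I$, and orthogonal to $u$. We always assume $\Omega^*\ne\emptyset$.

**PC Algorithm** [7]. Take $u^0\in\Omega$ and factors $\gamma_k\in[\Delta_1,\Delta_2]\subset(0,2)$. For $k=0,1,\dots$ set

$$\tilde u^k=P_\Omega[u^k-(Mu^k+q)],\qquad e^k=u^k-\tilde u^k,\tag{2}$$

$$\alpha_k=\frac{\|M^Te^k\|^2}{\|e^k\|^2},\qquad t_k=\frac{\gamma_k}{1+\alpha_k},\qquad u^{k+1}=P_\Omega[u^k-t_k(M\tilde u^k+q)].\tag{3}$$

If $e^k=0$, then $u^k\in\Omega^*$ and the sequence is continued as a constant. Since $M^T=-M$, the direction in (3) equals He's direction $M^Te^k+Mu^k+q$. The steps satisfy $\Delta_1/(1+L^2)\le t_k<2$.

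The next lemma is known (see [7], [14]). We include the argument because [7] treats only the standard form.

**Lemma 1.** *For every $u^*\in\Omega^*$,*

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\frac{\gamma_k(2-\gamma_k)}{1+L^2}\|e^k\|^2.\tag{4}$$

*The iterates converge at a geometric rate to a point $u^\infty\in\Omega^*$.*

*Proof.* Drop the index $k$, and write $u^+=u^{k+1}$, $g=M\tilde u+q$ and $d=e+M^Te$. Skew symmetry gives $g^T(\tilde u-u^*)=(Mu^*+q)^T(\tilde u-u^*)\ge0$. The projection in (2) gives $(g-d)^T(u^+-\tilde u)\ge0$. Hence $g^T(u^+-u^*)\ge\|e\|^2-d^T(u-u^+)$, and

$$\|u^+-u^*\|^2\le\|u-u^*\|^2-\|u-u^+\|^2-2tg^T(u^+-u^*)\le\|u-u^*\|^2-2t\|e\|^2+t^2\|d\|^2.$$

Since $\|d\|^2=(1+\alpha)\|e\|^2$ and $\alpha\le L^2$, we obtain (4).

The residual $e$ is a piecewise affine function of $u$ with zero set $\Omega^*$. By Robinson's theorem [13], there is $\eta>0$ such that

$$\|e\|\ge\eta\operatorname{dist}(u,\Omega^*)\tag{5}$$

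whenever $\|e\|$ is small enough. By (4) and (5), $\operatorname{dist}(u^k,\Omega^*)$ tends to zero geometrically. Finally, (4) gives $\|u^j-u^k\|\le2\operatorname{dist}(u^k,\Omega^*)$ for $j\ge k$. ∎

For a given program and $\gamma_k\equiv\gamma$, define the *asymptotic factor*

$$R(\gamma)=\sup_{u^0\in\Omega}\ \limsup_{k\to\infty}\|u^k-u^\infty\|^{2/k}.$$

Let $B$ consist of all indices outside $I$, together with those $i\in I$ for which $u_i>0$ at some solution. By complementary slackness, $(Mu+q)_B=0$ at every solution. By the Goldman–Tucker theorem [6], some solution $u^*$ is *strictly complementary*: $u_i^*>0$ for $i\in I\cap B$, and $(Mu^*+q)_i>0$ for $i\notin B$.

Let $M_B$ be $M$ with the rows and columns outside $B$ replaced by zeros. The corresponding submatrix $A_B$ of $A$ is the *optimal submatrix*. We write $\sigma$ for its least positive singular value. Statements involving $\sigma$ assume $A_B\ne0$.

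**Lemma 2.** *Let $u^*$ be strictly complementary. If $u^0-u^*$ is small enough and vanishes outside $B$, then $z^k=u^k-u^*$ satisfies, for all $k$,*

$$e^k=M_Bz^k,\qquad z^{k+1}=z^k-t_k(M_B-M_B^2)z^k.\tag{6}$$

*Proof.* By (4), the iterates stay near $u^*$. Outside $B$, both $Mu^k+q$ and $M\tilde u^k+q$ are therefore positive, so by induction both projections return zero there. On $B$ neither projection acts. ∎

Let $z_\mu$ denote the component of $z$ in the eigenspace of $M_B^TM_B=-M_B^2$ with eigenvalue $\mu$. Under (6),

$$\|z_\mu^{k+1}\|^2=f(\mu,t_k)\|z_\mu^k\|^2,\qquad f(\mu,t)=(1-t\mu)^2+t^2\mu=\frac{1+\mu\,[1-(1+\mu)t]^2}{1+\mu}.\tag{7}$$

We shall also use the identity

$$f(\mu,t)-f(\lambda,t)=(\mu-\lambda)\,[t^2(1+\mu+\lambda)-2t].\tag{8}$$

Our upper bounds require that no solution dominate another, in the following sense.

**(H)** *If $u\in\Omega^*$ and $u+p\in\Omega^*$, where $p\ge0$ vanishes outside $I$, then $p=0$.*

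In standard form such a $p$ is a recession direction of the primal solution set, so (H) says exactly that this set is bounded. It therefore holds for all feasible transportation problems in standard form. In the general form, (H) holds if the optimal pair is unique. It also holds if $c>0$ and the inequalities have positive right-hand sides, because a nonzero $p$ would then change an objective value.

## 3. The Lower Bound and Its Relation to He's Estimate

For $0<\sigma\le L$ put $\kappa=(1+L^2)/(1+\sigma^2)$. Formula (1) can be written as

$$Q(\gamma)=Q(\gamma;\sigma,L)=\frac{1+\sigma^2\max\{(1-\gamma)^2,\ (1-\gamma/\kappa)^2\}}{1+\sigma^2}.\tag{9}$$

Its unique minimizer and its minimum are

$$\gamma^*=\frac{2\kappa}{\kappa+1},\qquad Q^*=1-\frac{4\sigma^2(1+L^2)}{(2+\sigma^2+L^2)^2}.\tag{10}$$

With $\beta=\sqrt{L^2-\sigma^2}$, consider the program

$$\begin{aligned}\min\quad&\sigma x_1+\sigma x_2+(\beta+1)x_3,\\ \text{s.t.}\quad&\sigma x_1=\sigma,\qquad\sigma x_2+\beta x_3=\sigma,\qquad\beta x_2-\sigma x_3\ge\beta-1,\qquad x\ge0.\end{aligned}\tag{11}$$

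**Theorem 1.** *Program (11) has a unique optimal pair $u^*$, and its parameters are $\sigma$ and $L$. There are two starting points, independent of the factors $\gamma_k$, with the following properties.*

i) *If $\gamma_k\equiv\gamma$, then from one of them $\|u^k-u^*\|^2=Q(\gamma)^k\|u^0-u^*\|^2$ for all $k$. Hence $R(\gamma)\ge Q(\gamma)$.*

ii) *From the second point, however the $\gamma_k$ are chosen, no step removes more than the fraction $(1+1/\kappa)(1-Q^*)$ of the squared distance to $u^*$.*

iii) *If $\sigma\le1$ and the sequence $\{\gamma_k\}$ is fixed in advance, then from one of them $\limsup_k\|u^k-u^*\|^{2/k}\ge Q^*$.*

*Proof.* For $x^*=y^*=(1,1,0)$ we have $Mu^*+q=(0,0,1,0,0,1)$. So $u^*$ is a strictly complementary solution. Complementary slackness forces $x_3=y_3=0$ at every solution and then determines the other coordinates. Moreover,

$$A_B=\operatorname{diag}(\sigma,\sigma),\qquad A^TA=AA^T=\operatorname{diag}(\sigma^2,L^2,L^2).$$

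The $i$-th starting point ($i=1,2$) is obtained from $u^*$ by a small increase of $x_i$. By Lemma 2, $z^k$ and $e^k$ remain in the $(x_i,y_i)$-plane. Hence $\alpha_k\equiv\sigma^2$ for $i=1$, and $\alpha_k\equiv L^2$ for $i=2$. Both planes belong to the eigenvalue $\sigma^2$ of $M_B^TM_B$, so (7) gives

$$\|z^{k+1}\|^2=\frac{1+\sigma^2\tau_k^2}{1+\sigma^2}\|z^k\|^2,\qquad\tau_k=\begin{cases}1-\gamma_k,&i=1,\\1-\gamma_k/\kappa,&i=2.\end{cases}$$

This proves i).

Assertion ii) is equivalent to $1-\tau_k^2\le4/(\kappa+1)$ for $i=2$. This is trivial if $\kappa\le3$. Otherwise $\tau_k>1-2/\kappa>0$, and $1-\tau_k^2\le4(\kappa-1)/\kappa^2\le4/(\kappa+1)$.

For iii), note that $\log(1+\sigma^2\tau^2)$ is convex on $[-1,1]$ when $\sigma\le1$. Let $\bar\gamma$ be the mean of $\gamma_0,\dots,\gamma_{k-1}$. By Jensen's inequality, the larger of the two ratios $\|z^k\|^2/\|z^0\|^2$ is at least $Q(\bar\gamma)^k\ge(Q^*)^k$. One of the two points gives the larger ratio for infinitely many $k$. ∎

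The second starting point shows why over-relaxation helps. The inactive row and column take no part in the motion, but they enter $\alpha_k$ and shorten the step by the factor $\kappa$.

We now compare $Q$ with He's estimate, which is (32) in [7] and (4) here. Together with (5), it gives the factor $1-\gamma(2-\gamma)\eta^2/(1+L^2)$. One always has $\eta\le\sigma$. To see this, take $z^0$ in Lemma 2 in the eigenspace for $\sigma^2$. Then $\|e^0\|=\sigma\|z^0\|$, and $z^0$ is orthogonal to $\Omega^*-u^*\subset\ker M_B$.

Even in the best case $\eta=\sigma$, the ratio of $1-Q(\gamma)$ to the decrease certified by (4) is

$$\min\Big\{\kappa,\ \frac{2-\gamma/\kappa}{2-\gamma}\Big\}.\tag{12}$$

At $\gamma^*$ it equals $\kappa$.

The transportation problems tested in [7] have $L^2=90$, $155$ and $205$. If the optimal arcs form a spanning tree, then $\sigma^2$ is the algebraic connectivity of that tree, which is at most 1 [5]. In that case $1.95<\gamma^*<2$, and the ratio (12) exceeds 39 at He's value $\gamma=1.95$.

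## 4. Convergence Results

The main result says that, under (H), no program with the same parameters is asymptotically worse than (11).

**Theorem 2.** *Assume (H). For every sequence generated by the PC Algorithm there is an index $k_0$ such that, for all $k\ge k_0$ and $0<\lambda<\sigma^2$,*

$$\|u^k-u^\infty\|^2\le\frac{\sigma^2}{\sigma^2-\lambda}\,\|u^{k_0}-u^\infty\|^2\prod_{j=k_0}^{k-1}Q(\gamma_j;\sqrt\lambda,L).\tag{13}$$

*Consequently, the maximum of $R(\gamma)$ over all programs that satisfy (H) and have parameters $\sigma$ and $L$ equals $Q(\gamma)$. The unique minimax factor is $\gamma^*$.*

The index $k_0$ is supplied by the following identification theorem.

**Theorem 3.** *Assume (H). For every sequence generated by the PC Algorithm there is an index $k_0$ such that $z^k=u^k-u^\infty$ satisfies (6) and is orthogonal to $\ker M_B$ for all $k\ge k_0$.*

*Proof of Theorem 3.* We may assume that $e^k\ne0$ for all $k$. The proof has four steps. We isolate the part of the error that can affect the degenerate coordinates, and bound it by nonnegative quantities. We then estimate weighted sums of these quantities, and finally let the weights grow until a contradiction appears.

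Positive combinations of iterates were used by Bauschke, Dao, Noll and Phan [2], following Spingarn, to prove finite convergence of the Douglas–Rachford method. The enlargement of the weights is modelled on Pringsheim's theorem on power series with nonnegative coefficients. Below, $C$ denotes constants independent of the iteration indices and of the parameter $r$.

*Step 1: reduction to a cone.* Put $s=Mu^\infty+q$ and

$$E=\{i\mid s_i=0\},\qquad D=\{i\in I\cap E\mid u_i^\infty=0\}.$$

Then $E\setminus D\subset B\subset E$. Both $Mu^k+q$ and $M\tilde u^k+q$ tend to $s$, and $t_k$ is bounded below. So for large $k$, the vectors $u^k$ and $\tilde u^k$ vanish outside $E$, and neither projection acts on $E\setminus D$. Renumber so that this holds from $k=0$.

Regard $z^k$ and $\tilde z^k=\tilde u^k-u^\infty$ as vectors in $R^E$. Let $S$ be the principal submatrix of $M$ on $E$. Put $K=\{z\mid z_D\ge0\}$. Its dual cone $K^+$ consists of the nonnegative vectors supported on $D$. The iteration reads

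$$\tilde z^k=P_K[z^k-Sz^k],\qquad z^{k+1}=P_K[z^k-t_kS\tilde z^k].$$

Suppose that $p$ and $Sp$ both lie in $K^+$. Since $p^TSp=0$, the point $u^\infty+\varepsilon p$ is a solution for small $\varepsilon>0$. So (H) gives $p=0$. By compactness and homogeneity,

$$\|p\|+\|\nu\|\le C\|Sp-\nu\|\qquad\text{for all }p,\nu\in K^+.\tag{14}$$

Let

$$W=\{z\mid(S^jz)_D=0\text{ for all }j\ge0\},\qquad V=W^\perp.$$

Both subspaces are invariant under the skew matrix $S$, and $K^+\subset V$. Let $v^k$ and $\tilde v^k$ be the components of $z^k$ and $\tilde z^k$ in $V$. Vectors in $W$ vanish on $D$. Therefore $v^k,\tilde v^k\in K$, and

$$\tilde v^k=v^k-Sv^k+p^k,\qquad v^{k+1}=v^k-t_k(S\tilde v^k-\nu^k),\qquad p^k,\nu^k\in K^+.\tag{15}$$

Here $p^k$ and $t_k\nu^k$ are the corrections made by the two projections. They are the negative parts of $(v^k-Sv^k)_D$ and $(v^k-t_kS\tilde v^k)_D$. In particular,

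$$\|\tilde v^k\|+\|p^k\|+\|\nu^k\|+\|v^{k+1}\|\le C\|v^k\|.\tag{16}$$

We shall show that $v^k=0$ for some $k$.

*Step 2: a bound by nonnegative quantities.* Put

$$h_k=\|v_D^k\|_1+\|p^k\|_1+\|\nu^k\|_1,\qquad T=S-S^2.$$

By (15),

$$Tv^k=(v^k-v^{k+1})/t_k-Sp^k+\nu^k.$$

Applying powers of $T$ and using induction on $j$, we get $\|(T^jv^k)_D\|\le C(h_k+\dots+h_{k+j})$ for $j<|E|$.

The matrix $S$ is diagonalizable with imaginary eigenvalues, and $\zeta\mapsto\zeta-\zeta^2$ is injective on the imaginary axis. Hence $S$ is a polynomial in $T$. By the Cayley–Hamilton theorem, $\sum_{j<|E|}\|(T^jv)_D\|$ vanishes only for $v\in W$, so it is a norm on $V$. Thus

$$\|v^k\|\le C(h_k+\dots+h_{k+|E|-1}).\tag{17}$$

*Step 3: weighted sums.* Call $r>0$ *admissible* if $rt_k<1$ for all $k$ and $\sum_kw_k\|v^k\|<\infty$, where

$$w_{-1}=1,\qquad w_k=\frac{w_{k-1}}{1-rt_k}.$$

Small values of $r$ are admissible by Lemma 1. Every admissible value is less than $(1+L^2)/\Delta_1$.

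Fix an admissible $r$ and an index $j$. Put $a=w_{j-1}v^j$ and

$$(X,\ Y,\ P,\ N)=\sum_{k\ge j}t_kw_k\,(v^k,\ \tilde v^k,\ p^k,\ \nu^k).$$

These series converge absolutely by (16). We have $a,X,Y\in K$ and $P,N\in K^+$. Since $w_k-w_{k-1}=rt_kw_k$, summation by parts gives $\sum_{k\ge j}w_k(v^k-v^{k+1})=a+rX$. Hence (15) yields

$$a+rX=SY-N,\qquad Y=X-SX+P.\tag{18}$$

By skew symmetry and the duality of the cones,

$$0\ge-Y^TN=Y^T(a+rX)\ge(X-SX)^T(a+rX)=r\|X\|^2+a^T(X-SX).$$

Thus $r\|X\|\le(1+L)\|a\|$. From (18) we also have $SP-N=a+rX-TX$. Using (14) and the upper bound on $r$, we obtain

$$\|X\|+\|P\|+\|N\|\le C\|a\|/r.$$

The series defining $X_D$, $P$ and $N$ have nonnegative terms, so

$$\sum_{k\ge j}t_kw_kh_k=\|X_D\|_1+\|P\|_1+\|N\|_1.$$

The weights increase and $t_k$ is bounded below. Therefore (17) gives

$$\Sigma_j:=\sum_{k\ge j}w_k\|v^k\|\le\frac{C_0}{r}\,w_{j-1}\|v^j\|,\tag{19}$$

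with $C_0$ independent of $j$ and $r$.

*Step 4: enlarging the weights.* Suppose that $v^k\ne0$ for all $k$. Put $\theta=r/C_0$ and $\delta_j=1-rt_j-\theta$. Since $w_{j-1}\|v^j\|=(1-rt_j)(\Sigma_j-\Sigma_{j+1})$, inequality (19) becomes

$$0<\Sigma_{j+1}\le\frac{\delta_j}{1-rt_j}\,\Sigma_j.$$

Hence $0<\delta_j<1$, and $\|v^k\|\le\Sigma_k/w_{k-1}\le\Sigma_0\,\delta_0\cdots\delta_{k-1}$.

Let $r'=r+\theta/4$. As $t_j<2$, we have

$$1-r't_j\ge\delta_j+\theta/2\ge(1+\theta/2)\delta_j.$$

The weights $w_k'$ belonging to $r'$ therefore satisfy $w_k'\|v^k\|\le(2\Sigma_0/\theta)(1+\theta/2)^{-k}$. So $r'=(1+1/(4C_0))r$ is admissible whenever $r$ is. This contradicts the upper bound on admissible values.

Thus $v^{k_0}=0$ for some $k_0$. By (16), $z^k\in W$ and $p^k=\nu^k=0$ for all $k\ge k_0$. It follows that $e^k=Sz^k$ and $z^{k+1}=z^k-t_kTz^k$. The vectors $z^k$, $Sz^k$ and $S^2z^k$ vanish on $D$, and $E\setminus D\subset B\subset E$. So $S$ can be replaced by $M_B$, which gives (6). Finally, the component of $z^k$ in $\ker M_B$ is constant under (6) and tends to zero, so it vanishes. ∎

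Theorem 3 also covers Korpelevich's extragradient method [8]. After the data are multiplied by its step size, that method is the case $L<1$, $\gamma_k=1+\alpha_k$.

*Proof of Theorem 2.* For $k\ge k_0$, the vector $z^k$ has components only for eigenvalues $\mu\in[\sigma^2,L^2]$. We measure it by

$$\Phi(z)=\sum_\mu\frac{\mu}{\mu-\lambda}\|z_\mu\|^2,\qquad\text{so that}\qquad\|z\|^2\le\Phi(z)\le\frac{\sigma^2}{\sigma^2-\lambda}\|z\|^2.$$

Fix $k\ge k_0$ with $e^k\ne0$. Write $t,\alpha,\gamma$ for $t_k,\alpha_k,\gamma_k$, and put $\bar Q=Q(\gamma;\sqrt\lambda,L)$. For (13) it suffices to show $\Phi(z^{k+1})\le\bar Q\,\Phi(z^k)$.

The numbers $\pi_\mu=\mu\|z_\mu^k\|^2/\|e^k\|^2$ sum to 1. Since $e^k$ vanishes outside $B$,

$$\sigma^2\le\sum_\mu\pi_\mu\,\mu=\frac{\|M_B^Te^k\|^2}{\|e^k\|^2}\le\alpha\le L^2.\tag{20}$$

By (7) and (8),

$$\Phi(z^{k+1})-\bar Q\,\Phi(z^k)=\|e^k\|^2\sum_\mu\pi_\mu\psi(\mu),$$

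where

$$\psi(\mu)=\frac{f(\mu,t)-\bar Q}{\mu-\lambda}=t^2(1+\mu+\lambda)-2t-\frac{\bar Q-f(\lambda,t)}{\mu-\lambda}.$$

The step $t$ lies in $[\gamma/(1+L^2),\ \gamma/(1+\lambda)]$. By (7) and (9), $\bar Q$ is the maximum of $f(\lambda,\cdot)$ on this interval. Hence $\psi$ is increasing and concave on $(\lambda,\infty)$. Jensen's inequality and (20) give $\sum_\mu\pi_\mu\psi(\mu)\le\psi(\alpha)$. Finally $\psi(\alpha)\le0$, because

$$f(\alpha,t)=\frac{1+\alpha(1-\gamma)^2}{1+\alpha}\le\frac{1+\lambda(1-\gamma)^2}{1+\lambda}\le\bar Q.$$

This proves (13). For constant $\gamma$, take $k$-th roots, let $k\to\infty$, and then let $\lambda\uparrow\sigma^2$. We obtain $R(\gamma)\le Q(\gamma)$. Equality holds for program (11) by Theorem 1. ∎

## 5. A Refinement—The Standard Form

Program (11) has one inequality, whereas [7] works in standard form. Theorem 2 applies to that form as an upper bound. The next result shows that the restriction to standard form changes the minimax value very little.

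**Theorem 4.** *Let $L^2\ge1+\sigma^2$. For the standard form program with $A=\operatorname{diag}(\sigma,L)$, $b=(\sigma,L)^T$ and $c=0$, we have $R(\gamma)=Q(\gamma)$ for $\gamma\ge\gamma^*$, and*

$$1-R(\gamma)\le(1+L^{-2})(1-Q^*)\qquad\text{for all }\gamma\in(0,2).$$

*Proof.* The unique solution is $x=(1,1)$, $y=0$, and $M_B=M$. We apply Lemma 2. If $z^0$ lies in the eigenspace for $\sigma^2$, the factor per step is

$$\frac{1+\sigma^2(1-\gamma)^2}{1+\sigma^2}.\tag{21}$$

This equals $Q(\gamma)$ for $\gamma\ge\gamma^*$, and Theorem 2 gives the first assertion.

For the second we use an orbit with two eigenvalues, as in the classical analysis of steepest descent [1] (see [12] for the relaxed method). Put $t=2/(1+\sigma^2+L^2)$ and $\hat\gamma=(1+\sigma^2)t\le1$. Then

$$f(\sigma^2,t)=f(L^2,t)=1-\sigma^2L^2t^2.$$

If $\hat\gamma\le\gamma\le2-\hat\gamma$, then $\gamma/t-1\in[\sigma^2,L^2]$. Choose the two components of $z^0$ so that $\alpha_0=\gamma/t-1$. Their norms shrink by the same factor, so $t_k=t$ for all $k$.

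For all other $\gamma$, (21) is at least its value at $\hat\gamma$, which is $f(\sigma^2,t)$. In both cases

$$1-R(\gamma)\le\frac{4\sigma^2L^2}{(1+\sigma^2+L^2)^2}\le(1+L^{-2})(1-Q^*).$$

The last inequality follows from (10) and $L^2(2+\sigma^2+L^2)\le(1+L^2)(1+\sigma^2+L^2)$. ∎

Theorem 4 leaves open whether smaller factors do as well as $\gamma^*$ in standard form. We next give a class of standard form programs on which they do not.

**Theorem 5.** *Fix $L>0$ and $\gamma\in(0,2)$. For standard form programs satisfying (H), with $AA^T=L^2\,\mathrm{Id}$ and $\|A_B\|>0$ sufficiently small,*

$$\frac{1-R(\gamma)}{\sigma^2}=\frac{2\gamma}{2+L^2}\Big(2-\frac{\gamma}{\sqrt{1+L^2}}\Big)+O(\|A_B\|).\tag{22}$$

*The threshold for $\|A_B\|$ and the implied constant depend only on $L$ and $\gamma$. If $L\ge\sqrt3$, the main term is strictly increasing on the whole interval $0<\gamma<2$.*

*Proof.* We may assume $\gamma(1+2\|A_B\|^2)<2$. Consider a sequence that does not terminate, and take $k_0$ from Theorem 3. Let $\mu$ be the least eigenvalue with $z_\mu^{k_0}\ne0$, so that $\sigma^2\le\mu\le\|A_B\|^2$. By (7), (8) and $t_k\le\gamma$, all other components decay geometrically relative to $z_\mu^k$.

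On the eigenspace for $\mu$, the map $J=M_B/\sqrt\mu$ satisfies $J^2=-\mathrm{Id}$ and exchanges the $x$-part and the $y$-part isometrically. By (6), there is a unit vector $\zeta$ with

$$z_\mu^k/\|z_\mu^k\|=\exp(-\theta_kJ)\zeta,\qquad\theta_{k+1}-\theta_k=t_k\sqrt\mu+O(\mu^{3/2}).$$

Let $\chi(\theta)$ be the squared norm of the $x$-part of $\exp(-\theta J)\zeta$. It is a quadratic form in $(\cos\theta,\sin\theta)$, and $\chi(\theta)+\chi(\theta+\pi/2)=1$. After a shift of $\theta$, we therefore have $\chi(\theta)=(1+a\cos2\theta)/2$ for some $a\in[0,1]$.

For $e=M_Bz_\mu^k$ we have $\|e_y\|^2=\chi(\theta_k)\|e\|^2$ and $\|M^Te\|^2=L^2\|e_y\|^2+\mu\|e_x\|^2$. Hence, for large $k$,

$$t_k=t(\theta_k)+O(\mu),\qquad t(\theta):=\frac{\gamma}{1+L^2\chi(\theta)}.$$

Write $\langle\cdot\rangle$ for the mean over a period, and put

$$\Gamma_a=\frac{2-\langle t\rangle}{\langle1/t\rangle}=\frac{2\gamma}{2+L^2}\Big(2-\frac{\gamma}{\sqrt{(1+L^2/2)^2-a^2L^4/4}}\Big).$$

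Then $\Gamma_a\ge\Gamma_1>0$, and $\Gamma_1$ is the main term in (22). The function $2-t-\Gamma_a/t$ has mean zero, so it has a periodic primitive $\Psi$. Taylor's formula gives

$$\Psi(\theta_{k+1})-\Psi(\theta_k)=\sqrt\mu\,[t_k(2-t_k)-\Gamma_a]+O(\mu).$$

Sum over $k$ and use $\log f(\mu,t_k)=-\mu t_k(2-t_k)+O(\mu^2)$. This yields

$$\limsup_{k\to\infty}\|z^k\|^{2/k}=1-\mu\,[\Gamma_a+O(\sqrt\mu)].$$

So the left side of (22) is at least $\Gamma_1-O(\|A_B\|)$.

For the reverse inequality, take $z^0=(\xi,0)$ in Lemma 2, where $\xi$ is a small right singular vector of $A_B$ for $\sigma$, extended by zeros. Then $\mu=\sigma^2$ and $a=1$. Finally, $\Gamma_1$ increases with $\gamma$ as long as $\gamma<\sqrt{1+L^2}$. ∎

## 6. An Example

We show that Theorem 3 can fail without (H), even in standard form and with a constant factor $\gamma$. Identify $R^2$ with the complex plane, and put

$$\omega=e^{2\pi i/3},\qquad h=118+22\sqrt3\,i,\qquad\ell^2=\frac{|h|^2}{118}=\frac{124^2}{118}.$$

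Let $F$ be the real $2\times3$ matrix with columns $\ell$, $\ell\omega$, $\ell\omega^2$. Take

$$A=\begin{pmatrix}\sqrt2\,\mathrm{Id}_2&F\\11\,\mathrm{Id}_2&0\end{pmatrix},\qquad x^*=(1,1,0,0,0),\qquad b=Ax^*,\qquad c=0.$$

Then $u^*=(x^*,0)$ is a solution. The primal solution set contains the ray from $x^*$ in the direction $(0,0,1,1,1)$. So (H) fails, and $M_B=M$.

Split vectors into blocks of sizes $2,3,2,2$. Let $\zeta$ be a small positive multiple of $\omega^j\bar h$, where $j\in\{0,1,2\}$, and consider

$$u=u^*+z(\zeta),\qquad z(\zeta)=(\zeta,\ 0,\ \sqrt2\,\zeta,\ -\sqrt3\,i\zeta).$$

The real parts of $\bar h$, $\omega\bar h$ and $\omega^2\bar h$ are $118$, $-26$ and $-92$. So $F^T\zeta$ has exactly one positive entry, in position $j$. Its positive part satisfies $F(F^T\zeta)_+=h\zeta$. Substitution in (2) gives

$$\tilde u-u^*=\big((3-11\sqrt3\,i)\zeta,\ \ \sqrt2\,(F^T\zeta)_+,\ \ 0,\ \ -(11+\sqrt3\,i)\zeta\big),$$

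and then

$$M\tilde u+q=z\big((121+11\sqrt3\,i)\zeta\big).$$

We have $1-(121+11\sqrt3\,i)/110=\bar\omega/5$. Thus the step $t=1/110$ leads to $u^*+z(\bar\omega\zeta/5)$, which is a point of the same kind.

It remains to check that these are steps of the PC Algorithm. Multiplying the three complex blocks by $\bar\omega$, and permuting the remaining block cyclically to match, is an orthogonal map that commutes with $M$. It takes $e^k$ to $5e^{k+1}$. Hence $\alpha_k$ is a constant $\alpha$. Since $FF^T=\frac32\ell^2\,\mathrm{Id}_2$,

$$\alpha\le\|AA^T\|\le2+\tfrac32\ell^2+11\sqrt2<214.$$

So $t_k\equiv1/110$ results from the constant factor $\gamma=(1+\alpha)/110\in(0,2)$.

The iterates converge to $u^*$, but the support of $\tilde u^k$ cycles with period three forever. The second block of $e^k$ has one nonzero entry, whereas that of $M_Bz^k$ has three. Thus (6) fails at every step.

## 7. Conclusion

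Under (H), formula (1) is the exact worst-case asymptotic factor of the PC method for programs with equations and inequalities. The minimax relaxation factor is $2\kappa/(\kappa+1)$. As $\sigma\to0$ it tends to $2-2/(2+\|A\|^2)$, which requires no knowledge of the solution.

The analogy with SOR has a limit. The gain over $\gamma=1$ is

$$\frac{1-Q^*}{1-Q(1)}=\frac{4\kappa^3}{(\kappa+1)^2(2\kappa-1)}<2,$$

and by Theorem 1 no adaptive choice of factors in $(0,2)$ gains more than a further factor $1+1/\kappa$ in the worst case.

Three questions remain open. We have no bound on the index $k_0$, so the upper bounds say nothing about the initial phase. For standard form alone, we have not determined the exact worst case when $\gamma<\gamma^*$. Finally, Section 6 shows that (H) cannot be dropped from Theorem 3, but we do not know whether it can be dropped from Theorem 2.
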